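# Characterizing the Local Minima of Restoring Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoring Field Matching (RFM) trains a scalar energy that is meant to have the data as local minima. Its existing analysis requires a Poincaré inequality and a data density, gives only subsequential limits in the regularization weight $\lambda$, and leaves the local-minimum property open. We prove well-posedness under a second-moment condition alone, with strong limits and an optimal $1/\lambda$ bound on the data energies. We then determine the slope of the minimizer $E_\lambda$ at each point $a$ of a finite training set. It is an explicit positive multiple of $b(0)+\lambda E_\lambda(a)$, where $b$ is the smoothing function. In Euclidean space, the training points are always local minima if and only if $b$ is nonincreasing, and then no other local minima exist. For the $\tanh$ smoothing used in practice, some training point is generically a strict local *maximum*. The slope formula and the generic failure also hold, along almost every training segment, for molecules with categorical atom types, aligned noise and invariant energies.

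## 1 Introduction

Stable molecular geometries are local minima of a potential energy, and standard molecular datasets consist of such geometries. A learned energy should therefore have a minimum at each training molecule, so that relaxation does not move away from it.

Griesbacher, Bogensperger, Habring and Pock [1] introduced RFM for this purpose. It fits the negative energy gradient to a field that points toward the data and is scaled by a function $b$ with $b(0)=0$. A penalty of weight $\lambda$ pulls the data energies toward zero. They prove existence and uniqueness of the minimizer and describe its weak accumulation points as $\lambda\to0$ and $\lambda\to\infty$. Their hypotheses include a Poincaré inequality and a data density, which excludes every finite training set. They point out that the local-minimum property is supported only by the construction and by experiments.

In this work, we remove these hypotheses and determine when the property holds. The interpolation segments concentrate so strongly at a training point that the energy has a well-defined value there. The penalty then acts as a point force and bends the energy into a cone, which can open upward or downward.

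We make three contributions.

- We extend both results of [1] to arbitrary data, priors and couplings with a finite second moment. The limits become strong limits of the whole family, and the data energies obey a dimension-free bound with an optimal constant.
- We compute the slope at each training point and characterize the smoothing functions that always produce local minima.
- We show that the local-minimum property fails for the exact minimizer with $b(s)=\tanh(\gamma s)$. It fails for almost every molecular training set, all but finitely many $\gamma$, and every $\lambda>0$.

## 2 Related work

**Time-unconditional energy-based models.** RFM is related to Equilibrium Matching [2], which also uses a target vanishing at the data, and to Energy Matching [3]. Querol et al. [4] show that the optimal Equilibrium Matching field need not be a gradient. Their experiments suggest that data are not minima of the learned energy. Sahraee-Ardakan et al. [5] study the singularity of the marginal log-density at the data. Glaszner et al. [6] analyze a finite-difference loss with the same penalty as RFM. They allow singular data and reduce the empirical case to a linear system, as we do in Lemma 4. Their loss has no gradient term, and its minimizer has a closed form.

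**Weighted Poisson equations.** Besides [1], the closest work is that of Lee et al. [7]. For gradient-constrained autonomous flow matching, they integrate the loss by parts and obtain a Dirichlet functional also used in [8]. The prior acts as a source and the data as a sink. This corresponds to $b\equiv1$ and $\lambda=0$, and identity (4) below extends their computation. Their transport result for this problem assumes a sufficiently regular minimizer whose field points toward the data. We derive the existence of the minimizer and its first-order behavior at the data from the loss itself.

**Analytic tools.** We choose representatives along curves by the argument of Fuglede [9]. Testing with an approximate sign function follows Brezis and Strauss [10], and inequality (8) is a variant of Kato's inequality [11].

## 3 Method

### 3.1 Problem formulation

We use the construction of [1]. A state $x=(c,p)$ consists of coordinates and atom-type probabilities. Given data $x_0$, a possibly aligned prior sample $x_1$, and $t\sim U[-1,1]$, put
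$$X=x_0,\qquad V=\big(\operatorname{sign}(t)(c_1-c_0),\;p_1-p_0\big),\qquad s=|t|.$$
The RFM interpolant is $X_s=X+sV$, and the restoring target is $-b(s)V$. The time $s$ is uniform on $[0,1]$ and independent of $(X,V)$. We call $s\mapsto X_s$ a *training segment*. Throughout, $b\in C^1([0,1])$.

### 3.2 The Restoring Field Matching objective

The functional analyzed in [1, Appendix A] is
$$\mathcal L_\lambda(E)=\mathbb E\,|\nabla E(X_s)-b(s)V|^2+\lambda\,\mathbb E\,E(X)^2. \tag{1}$$
For finite training sets we consider two settings. The *Euclidean setting* has only coordinates, in dimension $d\ge2$. The *molecular setting* includes the Dirichlet prior on atom types, alignment of the noise, and invariance under rotations and permutations.

### 3.3 Analysis

We state the results informally here. Appendix A contains the precise versions, Propositions A.1–A.4, and their proofs. The first result strengthens Propositions 1 and 2 of [1].

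**Proposition 1 (Well-posedness and limits, informal).** *If $\mathbb E|V|^2<\infty$, then (1) has a unique minimizer $E_\lambda$ for every $\lambda>0$, and*
$$\mathbb E|E_\lambda(X)|\le\frac{\|b\|_*}{\lambda},\qquad \|b\|_*:=|b(0)|+|b(1)|+\int_0^1|b'|.$$
*The constant is optimal for every $b$. As $\lambda\to\infty$, $E_\lambda$ converges strongly to the best energy that vanishes on the data. As $\lambda\to0$, $-\nabla E_\lambda$ converges strongly to the projection of the target onto gradient fields.*

For $\tanh$ smoothing the bound is at most $2/\lambda$. We next describe the landscape near the data.

**Proposition 2 (Slope at the data, informal).** *In the Euclidean setting, every training point $a_i$ satisfies*
$$E_\lambda(x)=E_\lambda(a_i)+\kappa_i|x-a_i|+o(|x-a_i|),\qquad 
\kappa_i=\frac{b(0)+\lambda E_\lambda(a_i)}{\mathbb E[\,|V|^{-1}\mid X=a_i]}. \tag{2}$$
*In the molecular setting, the same expansion holds along almost every training segment.*

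The cone is round even when the prior is anisotropic. The remaining results concern the sign of its slope.

**Proposition 3 (Admissible smoothing functions, informal).** *Let $b\ge0$ and $b\not\equiv0$. The training points are local minima for all Euclidean problems and all $\lambda>0$ if and only if $b$ is nonincreasing. In that case they are the only local minima, and all slopes $\kappa_i$ are positive in the molecular setting as well.*

Thus $b\equiv1$ is admissible, whereas no function with $b(0)=0$ and $b(1)=1$ is. The failure is also typical.

**Proposition 4 (Generic failure, informal).** *Let $b(0)=0$. Either the penalty has no effect, so that $E_\lambda$ is independent of $\lambda$, or for every $\lambda>0$ some $\kappa_i$ is negative. For $b(s)=\tanh(\gamma s)$ and almost every training set of at least two molecules, the second alternative holds for all but finitely many $\gamma>0$.*

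## 4 Conclusion and limitations

**Contributions.** RFM is well posed without a Poincaré inequality or a data density. However, the condition $b(0)=0$ and the energy penalty work against each other. The penalty lifts every training point of below-average energy into a peak, and a vanishing target supplies no slope to offset this. Any nonzero, nonnegative, nonincreasing $b$ removes the defect.

**Limitations.** The results concern the exact minimizer at a fixed atom count, with exact alignment. In the molecular setting, (2) holds in almost every training direction. A negative slope therefore rules out a local minimum, but a positive slope does not control the exceptional directions. We do not locate the finitely many exceptional values of $\gamma$. When $b(0)=0$, the slope carries a factor $\lambda$, so our results do not contradict the network experiments of [1] at $\lambda=10^{-3}$.

**Outlook.** It remains to prove a uniform expansion in the molecular setting and to measure how much of the cone a trained network resolves.

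## A Proofs

Let $(X,V)$ be any random pair in $\mathbb R^d\times\mathbb R^d$ with $\mathbb E|V|^2<\infty$. Write $\mu_s$ for the law of $X_s$ at fixed $s$, and set $\mu=\mu_0$ and $\rho=\int_0^1\mu_s\,ds$. In [1], these last two measures are $p_0$ and $p_x$.

Let $G\subset O(d)$ be a compact group, possibly trivial. Let $\mathcal C$ consist of the bounded $G$-invariant $C^1$ functions with bounded gradient. The solution space $\mathcal H$ is the closure of
$$\{(f,\nabla f):f\in\mathcal C\}\quad\text{in}\quad L^2(\mu)\times L^2(\rho;\mathbb R^d).$$
We keep the notation $(f,\nabla f)$ for its elements, and let $\mathcal H_0$ be the closed subspace on which $f(X)=0$ almost surely. Finally, put
$$\mathcal D(f,g)=\int\nabla f\cdot\nabla g\,d\rho,\qquad \ell(f)=\mathbb E[b(s)V\cdot\nabla f(X_s)],\qquad \sigma=b(1)\mu_1-\int_0^1b'(s)\mu_s\,ds.$$
The signed measure $\sigma$ has total mass $b(0)$.

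### Well-posedness and limits

The first lemma replaces the Poincaré inequality by integration along segments.

**Lemma 1.**

*(a) Every $f\in\mathcal H$ is represented by an invariant Borel function such that, almost surely,*
$$f(X_s)=f(X)+\int_0^s\nabla f(X_\tau)\cdot V\,d\tau\qquad\text{for all }s\in[0,1]. \tag{3}$$
*Hence $\mathbb E\sup_s|f(X_s)|\le\|f\|_{L^2(\mu)}+(\mathbb E|V|^2)^{1/2}\|\nabla f\|_{L^2(\rho)}$, and*
$$\ell(f)=\int f\,d\sigma-b(0)\int f\,d\mu. \tag{4}$$
*On open sets where $\rho$ dominates a positive multiple of Lebesgue measure, $\nabla f$ is the weak gradient.*

*(b) Let $\Psi(x,y)$ be bounded, $C^1$ with bounded derivatives, and invariant in $x$. Then $\Psi(\cdot,f)\in\mathcal H$ and the chain rule holds.*

*(c) If $G$ is trivial and Assumption 1 of [1] holds, then $\mathcal H=\mathcal W^{1,2}(\Omega)\cap L^2(\mu)$. This is the part of the solution space of [1] on which the loss is finite.*

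*Proof.* (a) Choose $f_k\in\mathcal C$ with $\sum_k\|f_k-f\|_{\mathcal H}<\infty$. By Cauchy–Schwarz, almost surely $f_k(X)\to f(X)$ and $\int_0^1|\nabla f_k-\nabla f|(X_\tau)|V|\,d\tau\to0$. So $f_k(X_s)$ converges uniformly in $s$ to the right side of (3). Define $f=\lim f_k$ where a finite limit exists, and $f=0$ elsewhere.

The bound follows from (3), and (4) is an integration by parts in $s$. The bound also gives $f_k\to f$ in $L^1(\rho)$, which identifies the weak gradient.

(b) Apply dominated convergence to $\Psi(\cdot,f_k)\in\mathcal C$.

(c) That assumption provides a continuous, positive, bounded density for $\rho$ on the closed convex state space $\Omega$, a Poincaré inequality for $\rho$, and local boundedness of $d\mu/d\rho$. The Poincaré inequality upgrades the convergence in (a) to $L^2(\rho)$, which gives one inclusion. For the other, truncate $f$, multiply by a cutoff, and approximate in $W^{1,2}(\Omega)$ by smooth functions supported in a fixed compact set. On that set both densities are bounded above, and the density of $\rho$ is bounded below. ∎

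**Proposition A.1 (Well-posedness and limits).** *Let $\mathbb E|V|^2<\infty$.*

*(i) For every $\lambda>0$, $\mathcal L_\lambda$ has a unique minimizer $E_\lambda$ in $\mathcal H$. Every $f\in\mathcal H$ satisfies*
$$\Big(\mathbb E\sup_s|f-E_\lambda|(X_s)\Big)^2\le\big(\lambda^{-1}+\mathbb E|V|^2\big)\big(\mathcal L_\lambda(f)-\mathcal L_\lambda(E_\lambda)\big).$$

*(ii) We have $\mathbb E\,E_\lambda(X)=0$ and $\lambda\,\mathbb E|E_\lambda(X)|\le\|b\|_*$. For every $b$ and $d\ge2$, no smaller constant is valid for all couplings and all $\lambda$.*

*(iii) Let $E_\infty$ be the unique minimizer of $\mathcal L_0$ on $\mathcal H_0$. As $\lambda\to\infty$,*
$$\|\nabla E_\lambda-\nabla E_\infty\|^2_{L^2(\rho)}+\lambda\|E_\lambda\|^2_{L^2(\mu)}\to0.$$

*(iv) Let $g_0$ be the projection of $\mathbb E[b(s)V\mid X_s=\cdot\,]$ onto the closure of $\nabla\mathcal C$ in $L^2(\rho)$. Then $\nabla E_\lambda\to g_0$ in $L^2(\rho)$ as $\lambda\to0$.*

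*Proof.* (i) The functional $\ell$ is bounded on $\mathcal H$. The Riesz theorem gives a unique $E_\lambda$ with
$$\mathcal D(E_\lambda,\phi)+\lambda\int E_\lambda\phi\,d\mu=\ell(\phi)\qquad(\phi\in\mathcal H). \tag{5}$$
Expanding the square,
$$\mathcal L_\lambda(f)-\mathcal L_\lambda(E_\lambda)=\|\nabla f-\nabla E_\lambda\|^2_{L^2(\rho)}+\lambda\|f-E_\lambda\|^2_{L^2(\mu)}. \tag{6}$$
Together with Lemma 1(a), this proves (i). The Riesz theorem on $\mathcal H_0$ gives $E_\infty$.

(ii) Taking $\phi=1$ in (5) gives the mean. For $\phi=E_\lambda/(E_\lambda^2+\varepsilon^2)^{1/2}$, we have $\mathcal D(E_\lambda,\phi)\ge0$, and $\ell(\phi)\le\|b\|_*$ by (4). Now let $\varepsilon\to0$. Optimality is proved after Lemma 5.

(iii) The inequality $\mathcal L_\lambda(E_\lambda)\le\mathcal L_0(E_\infty)$ bounds $E_\lambda$ in $\mathcal H$ for $\lambda\ge1$. It also puts every weak accumulation point in $\mathcal H_0$. Weak lower semicontinuity of $\mathcal L_0$ then yields $\mathcal L_\lambda(E_\lambda)\to\mathcal L_0(E_\infty)$. Apply (6) with $f=E_\infty$.

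(iv) Up to a constant, $\mathcal L_0(f)=\|\nabla f-g_0\|^2_{L^2(\rho)}$. So every $f\in\mathcal C$ satisfies
$$\|\nabla E_\lambda-g_0\|^2_{L^2(\rho)}\le\|\nabla f-g_0\|^2_{L^2(\rho)}+\lambda\|f\|^2_{L^2(\mu)}.$$
Let $\lambda\to0$ and take the infimum over $f$. ∎

### The slope at the data

**Assumption 1.** We have $\mu=\sum_{i=1}^nw_i\delta_{a_i}$ with $w_i>0$ and distinct orbits $M_i=Ga_i$, and one of the following holds.

- **(E)** The group is trivial and $d\ge2$. Given $X=a_i$, $V$ has a continuous density with $0<q_i(v)\le C(1+|v|)^{-d-5}$.
- **(M)** The state space is $Y\times(\Delta^{K-1})^N$, where $Y\subset\mathbb R^{N\times3}$ is the space of centered coordinates and $N(K-1)>4K$. Its affine hull, with origin at the barycenter of the simplices, is $\mathbb R^d$. The group is $SO(3)\times S_N$, and $a_i=(c^i,p^i)$ has one-hot types. Given $X=a_i$, draw $\tilde c$ from a finite mixture of centered nondegenerate Gaussians on $Y$, which may depend on $i$. Let $c_1$ be a point of $G\tilde c$ nearest to $c^i$, with ties broken uniformly. Independently, draw the rows of $p_1$ i.i.d. from $\mathrm{Dir}(1/K,\dots,1/K)$. Define $V$ as in Section 3.1.

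**Remark.** Case (E) includes every finite training set with an independent nondegenerate Gaussian prior. The size condition in (M) holds for $K\ge5$ atom types and $N\ge6$ atoms.

Write $\mathbb E_i$ for expectation given $X=a_i$, and put $M=\bigcup_iM_i$. Orbits are compact submanifolds. We may therefore fix $R>0$ such that distinct orbits are more than $2R$ apart and the $2R$-neighborhood of $M$ is tubular. Split $\rho=\rho'+\rho''$ according to the events $s|V|<R$ and $s|V|\ge R$. The measure $\rho'$ records the initial pieces of the segments, and $\rho''$ records the rest.

**Lemma 2.** *Under Assumption 1, the following hold after decreasing $R$.*

*(a) Given $X=a_i$, $V$ lies in the normal space of $M_i$ at $a_i$, which has dimension at least two. It has a density there, concentrated on an open convex cone $\Gamma_i$ and bounded below on $\Gamma_i\cap B_{2R}$.*

*(b) We have $\mathbb E|V|^4+\mathbb E|V|^{-1}<\infty$, and $\mu_s(M)=0$ for $s>0$.*

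*(c) Every $f\in\mathcal H$ satisfies $\int|\nabla f|\operatorname{dist}(\cdot,M)^{-1}d\rho''<\infty$. In case (M), also $\mathbb E|V|^{-4}+\int\operatorname{dist}(\cdot,M)^{-4}d\rho''<\infty$.*

*(d) If $f\in\mathcal H$ and $\nabla f=0$, then $f(a_1)=\dots=f(a_n)$.*

*Proof.* *Case (E).* Parts (a) and (b) are immediate. With $r_j=|x-a_j|$, the density of $\rho$ is
$$\rho(x)=\sum_jw_j\,r_j^{1-d}\int_{r_j}^\infty t^{d-2}q_j\big(t(x-a_j)/r_j\big)\,dt. \tag{7}$$
It is continuous and positive off $M$, and comparable to $r_i^{1-d}$ on $\{r_i<R\}$. The density of $\rho''$ keeps only the terms with $r_j\ge R$, so it is bounded. Part (c) follows from
$$\int_{r_i<R}\frac{|\nabla f|}{r_i}\,dx\le C\|\nabla f\|_{L^2(\rho)}\Big(\int_{r_i<R}r_i^{d-3}\,dx\Big)^{1/2}<\infty.$$

*Case (M).* Apply a Haar-random element of $G$ to $\tilde c$. The result $y$ has the same orbit and a positive, continuous, invariant density $\bar q$. Almost every $y$ has a unique nearest point $\Pi y$ in $Gc^i$. By invariance, $c_1$ has the conditional law of $y$ given $\Pi y=c^i$.

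Apply the area formula to the map $(z,v)\mapsto z+v$ on the normal bundle of $Gc^i$. It shows that $c_1-c^i$ has a density on the normal space proportional to
$$\bar q(c^i+v)\,J(v)\,\mathbf 1\{\Pi(c^i+v)=c^i\}.$$
Here the Jacobian $J$ is continuous with $J(0)=1$, and the indicator equals one near $0$. The Dirichlet density is bounded below. So (a) holds, with $\Gamma_i$ the product of this normal space and the open tangent cone of $(\Delta^{K-1})^N$ at $p^i$.

In each row of $p_1$, some entry is at least $1/K$. On the event that a given entry is, the other entries have density at most $C\prod y_k^{1/K-1}$. Hence
$$\sup_z\mathbb P(|p_1-z|<\varepsilon)\le C\varepsilon^{N(K-1)/K},\qquad\text{and so}\qquad\sup_z\mathbb E|p_1-z|^{-4}<\infty.$$
The type components of points of $M$ form a finite set. Therefore $\mathbb E|V|^{-4}<\infty$, and averaging $\operatorname{dist}(X_s,M)^{-4}$ over $p_1$ gives at most $Cs^{-4}$. The event $s|V|\ge R$ is contained in $\{s^{-1}\le C(1+|\tilde c|)\}$, which does not involve $p_1$. Gaussian moments and Cauchy–Schwarz now give (b) and (c).

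*Part (d).* By (3), $f(X+V)=f(a_i)$ almost surely given $X=a_i$. In case (E), $X+V$ has a positive density. In case (M), on $\{t>0\}$ its orbit has the law of the orbit of $(\tilde c,p_1)$, because the rows of $p_1$ are exchangeable. In both cases $f=f(a_i)$ Lebesgue-almost everywhere on the state space, for every $i$. ∎

In case (E), we use two classical facts about weak solutions of $-\operatorname{div}(\omega\nabla v)=f$ in a domain $D$, where $\Lambda^{-1}\le\omega\le\Lambda$ and $f$ is bounded.

- *Interior estimate* ([13, Theorem 4.1] and [12, Theorem 8.24]). For $D'\Subset D$, we have $\|v\|_{C^\alpha(D')}\le C(\|v\|_{L^1(D)}+\|f\|_\infty)$. The constants $\alpha>0$ and $C$ depend only on $\Lambda$, $D$ and $D'$.
- *Strong minimum principle* ([12, Theorem 8.19]). If $f\ge0$ and $v$ attains its infimum inside $D$, then $v$ is constant.

The next lemma is the main step. It applies both to $E_\lambda$ and to the harmonic functions used later.

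**Lemma 3.** *Let Assumption 1 hold, let $\nu\in\{\sigma,0\}$ and $F\in\mathbb R^n$, and suppose that $u\in\mathcal H$ satisfies*
$$\mathcal D(u,\phi)=\int\phi\,d\nu-\sum_jw_jF_j\,\phi(a_j)\qquad(\phi\in\mathcal H).$$
*Fix $i$, and put $\kappa=F_i/\mathbb E_i|V|^{-1}$ and $T_s=(u(a_i+sV)-u(a_i))/s$.*

*(a) Given $X=a_i$, almost surely $T_s\to\kappa|V|$ as $s\to0$.*

*(b) In case (E), $u$ has a continuous representative, and $u(x)=u(a_i)+\kappa|x-a_i|+o(|x-a_i|)$.*

*(c) If $u$ is bounded and $\nu=0$, then $\int_\varepsilon^{2\varepsilon}\mathbb E_i\big|T_s-\kappa|V|\big|\,\frac{ds}{s}\to0$ as $\varepsilon\to0$.*

*Proof.* Write $a=a_i$, and subtract a constant so that $u(a)=0$. Set
$$r=\operatorname{dist}(\cdot,M_i),\qquad\partial_r=\nabla r\cdot\nabla,\qquad\theta=V/|V|,\qquad\mathbb A[\,\cdot\,]=w_i\,\mathbb E_i\big[|V|^{-1}\,\cdot\,\big].$$
Thus $\mathbb A$ is integration against a finite measure. Since $V$ is normal, $r(a+t\theta)=t$ and $\nabla r(a+t\theta)=\theta$ for $0<t<R$. Moreover,
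$$\int_{r<R}g\,d\rho'=\mathbb A\int_0^{R\wedge|V|}g(a+t\theta)\,dt.$$
We study the quotients
$$z=\frac ur,\qquad Z_\varepsilon=\frac{u(a+(\varepsilon\wedge|V|)\theta)}{\varepsilon}.$$
By Lemma 2, the measure $\xi=|\nu|+r^{-1}|\nabla u|\rho''$ on $\{r<R\}$ is finite and does not charge $M_i$.

*Step 1: the mean slope.* Test with $\phi=(1-r/\varepsilon)_+$. Smoothing the profile shows that $\phi\in\mathcal H$, with gradient $-\varepsilon^{-1}\mathbf 1_{\{0<r<\varepsilon\}}\nabla r$. By (3), the contribution of $\rho'$ to $\mathcal D(u,\phi)$ is $-\mathbb AZ_\varepsilon$. Hence
$$|\mathbb AZ_\varepsilon-w_iF_i|\le\xi(\{r<\varepsilon\})\to0.$$

*Step 2: a convexity inequality.* For $k\ge1$, let $\Phi(y)=\sqrt{k^2+y^2}-k$ and $\Xi(y)=y\Phi'(y)-\Phi(y)$. Then $0\le\Xi\le k$. Take $\eta\in C^1_c((0,R))$ with $0\le\eta\le1$ and $|\eta'(t)|\le3/t$. By Lemma 1(b), we may test with $\phi=\eta(r)\Phi'(z)$. Using $\nabla u=r\nabla z+z\nabla r$, we obtain
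$$\nabla u\cdot\nabla\phi=\eta'\,\partial_r\big(r\Phi(z)\big)+\eta\,r\Phi''(z)|\nabla z|^2+\partial_r\big(\eta\,\Xi(z)\big).$$
Integrate against $\rho'$. The last term gives a boundary value at the end of each segment, which is nonnegative. The first term gives $\int_0^R\eta'Q'\,dt$, where
$$Q(t)=\int_{r<t}\partial_r\big(r\Phi(z)\big)\,d\rho'=\mathbb A\big[(r\Phi(z))(a+(t\wedge|V|)\theta)\big]\ge0.$$
Here $Q$ is absolutely continuous because $|\partial_r(r\Phi(z))|\le|\nabla u|+k$. There is no boundary term at $a$ because $0\le r\Phi(z)\le|u|$.

Against $\rho''$, we use instead $\nabla u\cdot\nabla z\ge-|z||\nabla u|/r$, which yields
$$\nabla u\cdot\nabla\phi\ge-\big(3|\Phi'(z)|+|z|\Phi''(z)\big)\frac{|\nabla u|}{r}.$$

Now let $\eta$ approach $\min\{t/\varepsilon,\,1,\,2-2t/R\}$, where $\varepsilon\le R/2$, with derivatives converging boundedly almost everywhere. The limit of $\int\eta'Q'$ is at least $Q(\varepsilon)/\varepsilon-2Q(R)/R$. Convexity and $\Phi(0)=0$ give $Q(\varepsilon)/\varepsilon\ge\mathbb A\Phi(Z_\varepsilon)$. By Fatou's lemma,
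$$\mathbb A\Phi(Z_\varepsilon)+\int_{\varepsilon<r<R/2}r\Phi''(z)|\nabla z|^2\,d\rho'\le B_k, \tag{8}$$
where
$$B_k=\frac{2Q(R)}R+\int\big(3|\Phi'(z)|+|z|\Phi''(z)\big)\,d\xi.$$

As $k\to\infty$, the functions $\Phi$, $|\Phi'|$ and $|y|\Phi''$ tend to zero pointwise. They are bounded by $|y|$, $1$ and $1$ respectively. Also $R\,\mathbb A|Z_R|\le\int|\nabla u|\,d\rho'<\infty$. So $B_k\to0$ by dominated convergence. Since $\Phi(y)\ge(|y|-k)_+$, the family $(Z_\varepsilon)_{\varepsilon\le R/2}$ is uniformly integrable under $\mathbb A$.

*Step 3: almost all directions have the same slope.* Let $\Theta(y)=\int_0^y(1+x^2)^{-3/4}dx$, which is bounded and strictly increasing. Inequality (8) with $k=1$ gives
$$\int_{r<R/2}r\,|\nabla\Theta(z)|^2\,d\rho'<\infty.$$
Let $\Sigma$ be the set of unit vectors in $\Gamma_i$. It is a whole sphere or a connected Lipschitz domain in one, so its surface measure satisfies a Poincaré inequality.

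By Lemma 2(a), the law of $\theta$ under $\mathbb A[\,\cdot\,;|V|>R]$ dominates a positive multiple of surface measure on $\Sigma$. Thus $\rho'\ge c\,dt\,d\theta$ on $(0,R)\times\Sigma$. Passing to the limit from $\mathcal C$, the restriction of $u$ to this cone is locally $W^{1,2}$, with gradient bounded by $|\nabla u|$. Therefore $g(\tau,\theta)=\Theta(z(a+e^{-\tau}\theta))$ satisfies
$$\int_{\log(2/R)}^\infty\int_\Sigma\big(|\partial_\tau g|^2+|\nabla_\theta g|^2\big)\,d\theta\,d\tau<\infty.$$
By the Poincaré inequality on $\Sigma$ and Fubini's theorem, for almost every pair $(\theta,\theta')$ the function $\tau\mapsto g(\tau,\theta)-g(\tau,\theta')$ lies in $W^{1,2}$ of the half-line. It is continuous by (3), so it tends to zero.

Fix $\theta'$ such that this holds for almost every $\theta$. Suppose that $z(a+\varepsilon_m\theta')\to L\in[-\infty,\infty]$ along some sequence $\varepsilon_m\to0$. Then $Z_{\varepsilon_m}\to L$ almost everywhere under $\mathbb A$. By Step 2, $L$ is finite and $\mathbb AZ_{\varepsilon_m}\to L\,\mathbb A1$. By Step 1, $L=\kappa$. Hence $z(a+\varepsilon\theta')\to\kappa$, and the same follows for almost every $\theta$. This proves (a).

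*Step 4: uniformity in case (E).* Off $M$, $u$ solves $-\operatorname{div}(\rho\nabla u)=\nu$. By (7) and the bound $|\sigma|\le|b(1)|\mu_1+\|b'\|_\infty\rho$, the interior estimate gives a representative that is continuous off $M$. Almost every segment avoids $M$ for $s>0$. So the two representatives agree along almost every segment.

On the annulus $\frac12<|y|<2$, consider $u_\varepsilon(y)=u(a+\varepsilon y)/\varepsilon$. It solves an equation with coefficient $\varepsilon^{d-1}\rho(a+\varepsilon y)$, which is uniformly bounded above and below. The right side is $\varepsilon^d\nu(a+\varepsilon y)=O(\varepsilon)$. Step 2 and the lower bound on the law of $\theta$ show that $u_\varepsilon$ is bounded in $L^1$. By the interior estimate, $(u_\varepsilon)$ is precompact in the uniform norm on the unit sphere. By Step 3, its only limit as $\varepsilon\to0$ is $\kappa$. Applying this at every training point proves (b).

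*Step 5: bounded harmonic functions.* We first show that $\sup_{\varepsilon>0}\mathbb AZ_\varepsilon^2<\infty$. For $\varepsilon>R/2$ this follows from boundedness of $u$, and in case (E) it follows from (b). In case (M), multiply (8) by $k$. We have $k\Phi(y)\le y^2/2$ with equality in the limit $k\to\infty$, and both $k|\Phi'(y)|$ and $k|y|\Phi''(y)$ are at most $|y|$. Thus
$$\tfrac12\mathbb AZ_\varepsilon^2\le\frac{\|u\|_\infty^2}{R}\,\mathbb A\frac1{R\wedge|V|}+4\|u\|_\infty\int_{r<R}\frac{|\nabla u|}{r^2}\,d\rho'',$$
which is finite by Lemma 2(c).

Now $T_s=|V|Z_{s|V|}$. For $\varepsilon\le\frac12$ and $j\in\mathbb Z$, substituting $t=s|V|$ gives
$$w_i\,\mathbb E_i\Big[\mathbf 1_{\{2^j\le|V|<2^{j+1}\}}\int_\varepsilon^{2\varepsilon}T_s^2\,\frac{ds}s\Big]\le8^{j+1}\int_{2^j\varepsilon}^{2^{j+2}\varepsilon}\mathbb AZ_t^2\,\frac{dt}t\le C\,8^j.$$
Multiply by $(1+2^j)^{-4}$ and sum over $j$. This shows that $T_{\varepsilon\tau}/(1+|V|)^2$ is bounded in $L^2$ as a function of $V$ and $\tau\in[1,2]$. Since $(1+|V|)^2\in L^2$, the family $T_{\varepsilon\tau}$ is uniformly integrable. Together with (a), this proves (c). ∎

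**Proposition A.2 (Slope at the data).** *Let Assumption 1 hold, let $\lambda>0$, and define $\kappa_i$ by (2). Given $X=a_i$, almost surely*
$$\lim_{s\to0}\frac{E_\lambda(a_i+sV)-E_\lambda(a_i)}{s|V|}=\kappa_i.$$
*In case (E), $E_\lambda$ is continuous and satisfies the expansion (2). There $a_i$ is a strict local minimum if $\kappa_i>0$, and a strict local maximum if $\kappa_i<0$.*

*Proof.* By (4) and (5), Lemma 3 applies with $\nu=\sigma$ and $F_j=b(0)+\lambda E_\lambda(a_j)$. ∎

**Remark.** A negative slope is also visible in smooth approximate minimizers. Suppose $\kappa_i<0$ and fix any neighborhood of $a_i$. By Proposition A.1(i), every $f\in\mathcal C$ with sufficiently small excess loss takes a value below $f(a_i)$ in that neighborhood.

### The sign of the slope

Let $h_j$ minimize $\mathcal D(f,f)$ over the nonempty closed affine set $\{f\in\mathcal H:f(a_i)=\delta_{ij}\text{ for all }i\}$. Put
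$$S_{ij}=\mathcal D(h_i,h_j),\qquad W=\operatorname{diag}(w_i),\qquad e_i=E_\lambda(a_i).$$

**Lemma 4.** *Under Assumption 1, we have $0\le h_j\le1$, and Lemma 3 applies to $h_j$ with $\nu=0$ and $F_i=-S_{ij}/w_i$. The matrix $S$ is positive semidefinite, its kernel consists of the constant vectors, and $S_{ij}\le0$ for $i\ne j$. Moreover,*
$$(S+\lambda W)\,e=\big(\ell(h_j)\big)_j. \tag{9}$$

*Proof.* Minimality gives $\mathcal D(h_j,\phi)=0$ for $\phi\in\mathcal H_0$. Applying this to $\phi-\sum_i\phi(a_i)h_i$ yields
$$\mathcal D(h_j,\phi)=\sum_iS_{ij}\phi(a_i)\qquad(\phi\in\mathcal H).$$
This is the hypothesis of Lemma 3. Combined with (5), it gives (9). Taking $\phi=1$ gives $S\mathbf 1=0$, and Lemma 2(d) shows that the kernel of the Gram matrix $S$ is no larger.

Take a bounded $C^1$ function $\Psi$ with bounded derivative, equal to zero on $[0,1]$, with $\Psi'>0$ elsewhere. Testing with $\Psi(h_j)\in\mathcal H_0$ gives $\nabla\Psi(h_j)=0$. By (3), $\Psi(h_j)$ vanishes along almost every segment, so we may take $0\le h_j\le1$. For $i\ne j$, the slope of $h_j$ at its zero $a_i$ is then nonnegative. By Lemma 3(a), this means $S_{ij}\le0$. ∎

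One family of examples proves both the optimality of $\|b\|_*$ and the necessity of monotonicity. It places light training points along the segments of a heavy one.

Let $\psi$ be continuous and piecewise linear on $[0,1]$, with nodes $0=s_0<\dots<s_m=1$. Put $s_{-j}=-s_j$ and extend $\psi$ evenly. For a unit vector $\mathbf n\in\mathbb R^d$, take the training points $a_j=s_j\mathbf n$, $|j|\le m$, with any positive weights summing to one. With $\zeta\sim\mathcal N(0,I)$, let
$$x_1=\mathbf n+\delta\zeta\ \text{ if }x_0=a_0,\qquad x_1=a_j+\delta\zeta\ \text{ if }x_0=a_j,\ j\ne0.$$
Then $V=\operatorname{sign}(t)(x_1-x_0)$ satisfies (E).

**Lemma 5.** *In this family,*
$$\lim_{\delta\to0}\lim_{\lambda\to\infty}\ \lambda\sum_jw_j\psi(s_j)E_\lambda(a_j)=w_0\int_0^1b\psi'.$$

*Proof.* By (9), the inner limit is $\ell(h)$, where $h=\sum_j\psi(s_j)h_j$. This function minimizes $\mathcal D(f,f)$ subject to $f(a_j)=\psi(s_j)$. Compare it with $\tilde\psi(x\cdot\mathbf n)$, where $\tilde\psi\in C^1_c(\mathbb R)$ is even and equals $\psi(s_j)$ near each $s_j$. We can make $\tilde\psi'$ arbitrarily close to $\psi'$ in $L^2(0,1)$. Hence
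$$\limsup_{\delta\to0}\mathcal D(h,h)\le w_0\int_0^1\psi'^2.$$

Let $g(s)=\mathbb E_0h(sV)$. By (3) and Cauchy–Schwarz, $\int_0^1g'^2\le(1+d\delta^2)\mathcal D(h,h)/w_0$. So $\limsup_{\delta\to0}\int g'^2\le\int\psi'^2$.

Fix $j\ge1$. Given $X=a_0$, the point $X_{s_j}$ is distributed as $a_{\pm j}+s_j\delta\zeta$ with a fair sign. Given $X=a_{\pm j}$, it is distributed as $a_{\pm j}+s_j\delta\zeta$ with that sign. By (3),
$$g(s_j)=\tfrac12\mathbb E_jh(X_{s_j})+\tfrac12\mathbb E_{-j}h(X_{s_j})=\psi(s_j)+O(\delta).$$
Also $g(0)=\psi(0)$. Since $\psi'$ is constant between nodes, $\int g'\psi'\to\int\psi'^2$. It follows that $g'\to\psi'$ in $L^2$. Finally, $\ell(h)=w_0\int_0^1bg'+O(\delta)$. ∎

*Proof of optimality in Proposition A.1(ii).* If $|\psi|\le1$, the expression under the limits in Lemma 5 is at most $\lambda\mathbb E|E_\lambda(X)|$. The supremum over such $\psi$ of
$$\int_0^1b\psi'=b(1)\psi(1)-b(0)\psi(0)-\int_0^1b'\psi$$
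is $\|b\|_*$, and $w_0$ may be arbitrarily close to one. ∎

**Proposition A.3 (Admissible smoothing functions).** *Let $b\ge0$ and $b\not\equiv0$.*

*(i) If $b$ is nonincreasing and Assumption 1 holds, then $\kappa_i>0$ for all $i$ and all $\lambda>0$. In case (E), the local minima of $E_\lambda$ are exactly $a_1,\dots,a_n$.*

*(ii) If $b$ is nonincreasing, then for arbitrary data $E_\lambda$ has no wells away from the data. Precisely, let $U$ be open and invariant with $\mu(U)=0$, and let $U_0\subset U$ be compact and invariant. If $E_\lambda\ge y$ holds $\rho$-almost everywhere on $U\setminus U_0$, then it holds $\rho$-almost everywhere on $U$.*

*(iii) If $b$ is not nonincreasing, then for every $d\ge2$ there is an instance of (E) in which, for all large $\lambda$, some training point is a strict local maximum.*

*Proof.* (i) Here $\sigma\ge0$ has mass $b(0)>0$. Put $F=b(0)\mathbf 1+\lambda e$. By (4) and (9),
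$$\big((S+\lambda W)F\big)_j=\lambda\int h_j\,d\sigma\ge0.$$
Suppose that $\min F\le0$, and let $I$ be the set of minimizing indices. For $j\in I$, both $(SF)_j=\sum_iS_{ij}(F_i-F_j)$ and $\lambda w_jF_j$ are nonpositive. So $F_j=0$, and $S_{ij}=0$ for all $i\notin I$. Then $S\mathbf 1_I=0$, which forces $I=\{1,\dots,n\}$ and $F=0$. But $\sum_jw_jF_j=b(0)>0$ by Proposition A.1(ii). Hence all $\kappa_i$ are positive.

In case (E), Proposition A.2 makes each $a_i$ a strict local minimum. Off $M$, we have $-\operatorname{div}(\rho\nabla E_\lambda)=\sigma$. The density of $\sigma$ is positive, since each $\mu_s$ with $s>0$ has a positive density. By the strong minimum principle, a local minimum off $M$ would make $E_\lambda$ constant on a ball. This contradicts the equation.

(ii) Take $\chi\in\mathcal C$ nonnegative, supported in $U$, and equal to one near $U_0$. Take a bounded $C^1$ function $\Psi\ge0$ with bounded derivative, equal to zero on $[y,\infty)$, with $\Psi'<0$ elsewhere. Then $\phi=\chi\Psi(E_\lambda)\in\mathcal H_0$. By hypothesis, $\nabla\phi=\chi\Psi'(E_\lambda)\nabla E_\lambda$. Equations (4) and (5) give
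$$\int\chi\Psi'(E_\lambda)|\nabla E_\lambda|^2\,d\rho=\int\phi\,d\sigma\ge0.$$
So $\nabla\phi=0$, and (3) gives $\phi=0$ almost everywhere for $\rho$.

(iii) Choose a hat function $\psi\ge0$ supported in an interval of $(0,1)$ on which $b'>0$. Then $\psi(0)=0$ and $\int b\psi'=-\int b'\psi<0$. By Lemma 5,
$$\lim_{\delta\to0}\lim_{\lambda\to\infty}\sum_jw_j\psi(s_j)\big(b(0)+\lambda e_j\big)\le(1-w_0)\,b(0)\max\psi+w_0\int_0^1b\psi'.$$
The right side is negative when $w_0$ is close to one. For a small fixed $\delta$ and all large $\lambda$, some $\kappa_j$ is therefore negative. Apply Proposition A.2. ∎

The last result gives a criterion for failure that depends only on the training set and the prior. Put
$$\beta_i=\frac{\mathbb E_i|V|}{\mathbb E_i|V|^{-1}}.$$

**Proposition A.4 (Generic failure).** *Let Assumption 1 hold and let $b(0)=0$.*

*(i) Either $E_\lambda=E_\infty$ for all $\lambda>0$, or for every $\lambda>0$ some $\kappa_i$ is negative.*

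*(ii) Let $b(s)=\tanh(\gamma s)$. If the $\beta_i$ are not all equal, the second alternative holds for all but finitely many $\gamma>0$.*

*(iii) In case (E) with an independent standard Gaussian prior, the $\beta_i$ are not all equal whenever two training points have different norms. In case (M) with $n\ge2$ and fixed priors, they are not all equal for Lebesgue-almost every $(c^1,\dots,c^n)\in Y^n$.*

*Proof.* (i) If every $\ell(h_j)$ vanishes, then $e=0$ by (9), and so $E_\lambda=E_\infty$. Otherwise $e\ne0$ for every $\lambda>0$. Since $\sum_iw_ie_i=0$, some $e_i$ is negative, and so is $\kappa_i$.

(ii) By Lemma 4, there is a $j$ with $\alpha:=-(S\beta)_j\ne0$. The function $m(s)=\mathbb Eh_j(X_s)-w_j$ is absolutely continuous, vanishes at zero, and does not depend on $\gamma$. We have
$$\ell(h_j)=\int_0^1\tanh(\gamma s)\,m'(s)\,ds=m(1)\tanh\gamma-\gamma\int_0^1\operatorname{sech}^2(\gamma s)\,m(s)\,ds.$$
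This is real analytic in $\gamma\in\mathbb R$. Applying Lemma 3(c) to $h_j$ at each $a_i$ and summing with weights $w_i$ gives
$$\delta_k:=\int_{2^{-k}}^{2^{1-k}}\Big|\frac{m(s)}s-\alpha\Big|\,\frac{ds}s\to0\qquad(k\to\infty).$$
Consequently,
$$\gamma^2\int_0^1\operatorname{sech}^2(\gamma s)\,|m(s)-\alpha s|\,ds\le\sum_{k\ge1}\delta_k\sup_{2^{-k}\le s\le2^{1-k}}(\gamma s)^2\operatorname{sech}^2(\gamma s).$$
The suprema have a sum bounded uniformly in $\gamma$, and each tends to zero as $\gamma\to\infty$. So the right side tends to zero. Since $\int_0^\infty t\operatorname{sech}^2t\,dt=\log2$, we obtain
$$\ell(h_j)=m(1)\tanh\gamma-\frac{\alpha\log2+o(1)}\gamma.$$
Whether or not $m(1)$ vanishes, this is nonzero for all large $\gamma$. By analyticity, $\ell(h_j)$ has finitely many zeros in $[0,\infty)$. The proof of (i) now applies.

(iii) In the Gaussian case, $|V|=|x_1-a_i|$ has a noncentral chi distribution, which is strictly stochastically increasing in $|a_i|$. So $\beta_i$ is strictly increasing in $|a_i|$.

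In case (M), $|V|^2=\operatorname{dist}(\tilde c,Gc^i)^2+P$, where $P=|p_1-p^i|^2$ and $\mathbb EP^{-1/2}<\infty$. Let $q$ be the density of $\tilde c$, and write $c^i=\tau c$ with $|c|=1$. A change of variables gives
$$\mathbb E_i|V|^{\pm1}=\tau^{\dim Y}\int_Y\mathbb E\big(\tau^2\operatorname{dist}(y,Gc)^2+P\big)^{\pm1/2}\,q(\tau y)\,dy.$$
Since $q$ is a centered Gaussian mixture, both expressions are holomorphic on $|\arg\tau|<\pi/4$. Thus $\beta_i$ is analytic in $\tau>0$. It tends to infinity with $\tau$, so it is not constant. Each level set of $c^i\mapsto\beta_i$ therefore meets every ray in a countable set and is Lebesgue null. By Fubini's theorem, $\beta_1\ne\beta_2$ almost everywhere. ∎
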